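# Dimension-Free Spectral Error Bounds for the Recursive Mean of Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive Karcher expectation estimator averages symmetric positive definite (SPD) matrices using one geodesic step per sample. Its classical variance bound controls only the sum of the squared log-eigenvalues of the error. In this paper we bound every leading partial sum. Suppose the samples are i.i.d. with finite variance, and let $v_j$ be the mean square of the $j$-th largest absolute log-eigenvalue of a sample relative to the expectation. Our contributions are the following. (i) After $k$ samples, the $r$ largest squared log-eigenvalues of the error have expected sum at most $Ck^{-1}\sum_j\min(1,r/j)v_j$, with $C$ universal. In the Thompson metric this replaces the variance $\sum_jv_j$ by $\sum_jv_j/j$. (ii) For bounded samples we prove a corresponding tail bound in terms of the matrix variance. (iii) For every dimension, every $r$ and every profile $(v_j)$, the bound in (i) is attained up to a universal constant for all large $k$, by a distribution that may depend on $k$ and whose profile is bounded by a rescaling of $(v_j)$. (iv) In the Thompson metric, the estimator can be worse than the tangent space average by a factor that grows with the dimension.

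## 1 Introduction

Averages of SPD matrices are needed whenever diffusion tensors or covariance descriptors have to be summarized. When the data $X_1,X_2,\dots$ arrive one at a time, a convenient estimate of their Karcher expectation $\mu$ is obtained by moving from the current estimate $M_{k-1}$ a fraction $1/k$ of the way to $X_k$. The error of the new estimate $M_k$ is described by the logarithms of the eigenvalues of $\mu^{-1}M_k$. Their Euclidean norm is the Riemannian distance. Their largest absolute value is the Thompson distance, which is the least $\epsilon$ with $e^{-\epsilon}\mu\preceq M_k\preceq e^{\epsilon}\mu$.

In [1], Cheng, Salehian and Vemuri showed that the mean squared Riemannian error is at most $u^2/k$ for symmetric distributions of variance $u^2$. In [2], Sturm had obtained this bound in every Hadamard space, without symmetry. Almost sure convergence under a first moment was proved in [3] and quantified in [4]. Concentration inequalities for the Riemannian error follow from [5,6]. For positive operators, convergence in the Thompson metric was established in [7], and generalized means are treated in [8]. For *linear* averages of matrices, operator norm bounds involving the logarithm of the dimension, or of an intrinsic dimension, are given in [9,10,11].

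The finite-sample bounds in [1,2,4,5,6] control the Thompson error only through the Riemannian error, which can lose a factor of almost $n$ in mean square for $n\times n$ matrices. The strong laws in [7,8] are asymptotic. Let $dist_r^2$ denote the sum of the $r$ largest squared log-eigenvalues, and let $v_1\ge v_2\ge\cdots$ be as in the abstract, so that $u^2=\sum_jv_j$. Our main result (Theorem 1) states that, for i.i.d. samples with finite variance,

$$E\,dist_r(M_k,\mu)^2\le\frac{1500}{k}\Big(\sum_{j\le r}v_j+r\sum_{j>r}\frac{v_j}{j}\Big),\qquad 1\le r\le n. \tag{1}$$

For $r=n$ this is the bound of [1,2] with a worse constant. The gain is for smaller $r$. For $r=1$, it replaces $n$ by $O(\log n)$ when $v_j=1$, and $n/\log^2n$ by $O(1)$ when $v_j=\log^{-2}(j+1)$. Theorem 2 is a tail bound for bounded samples. Theorem 3 shows that (1) is optimal, up to the constant, among monotone bounds of order $1/k$ that scale linearly in $v$. Theorem 4 shows that (1) cannot be obtained from a dimension-free comparison with the linear average.

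Several ingredients come from earlier work. The geometric input is the log-majorization of Ando and Hiai [12]. Smoothing the top eigenvalue by an entropy penalty is standard [13], and doubly exponential blocks of indices are familiar from [14]. The weights in (1) are those of the Calderón operator, which also occurs in noncommutative martingale inequalities [15]. Our lower bound borrows the last-passage picture of queues in series [16] and the ODE method of stochastic approximation [17].

Section 2 proves the upper bounds. Section 3 constructs the worst-case examples and gives an application to operators. Section 4 concludes.

## 2 Methods

### 2.1 The Estimator and Its Spectral Error

Let $P_n$ be the set of real $n\times n$ SPD matrices. For a symmetric matrix $Z$, let $s_1(Z)\ge s_2(Z)\ge\cdots$ be its singular values, and put $\|Z\|_{(r)}^2=\sum_{j\le r}s_j(Z)^2$. Finite sequences are extended by zeros. For $A,B\in P_n$ define

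$$\delta_j(A,B)=s_j\big(Log(B^{-1/2}AB^{-1/2})\big),\qquad dist_r(A,B)^2=\sum_{j\le r}\delta_j(A,B)^2 .$$

These quantities are $GL(n)$ invariant. The Riemannian distance is $dist=dist_n$, and the Thompson distance is $\delta_1=dist_1$. The geodesic from $A$ to $B$ is $A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}$.

Let $X,X_1,X_2,\dots$ be i.i.d. in $P_n$ with finite variance. Their Karcher expectation $\mu$ minimizes $E\,dist(\cdot,X)^2$. It is characterized by $EY=0$, where $Y=Log(\mu^{-1/2}X\mu^{-1/2})$ [18]. The estimator is

$$M_1=X_1,\qquad M_k=M_{k-1}\#_{1/k}X_k .$$

By invariance we take $\mu=I$ in all proofs. We write $Y_i=Log\,X_i$, $Z_i=i\,Log\,M_i$ and $Z_0=0$. For a nonincreasing nonnegative sequence $v$, put

$$W_r(v)=\sum_{j\ge1}\min(1,r/j)\,v_j .$$

**Lemma 1.** If $G$ is a convex, orthogonally invariant function of a symmetric matrix, then $G(\pm Z_i)\le G(\pm(Z_{i-1}+Y_i))$.

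*Proof.* By [12], for $t\in[0,1]$ the eigenvalues of $Log(A\#_tB)$ are majorized by those of $(1-t)Log\,A+t\,Log\,B$. Hence the eigenvalue vector of $Z_i$ is a convex combination of permutations of that of $Z_{i-1}+Y_i$. Convexity and invariance give the claim. ∎

Lemma 1 says nothing about the eigenvectors of $Z_i$. We therefore need an orthogonally invariant potential that grows slowly for every position of the eigenvectors.

### 2.2 A Multiscale Potential

Fix $r$ and let

$$\mathcal C=\{P\succeq0:\ tr\,P\le1,\ tr\,P^2\le1/r\},\qquad H(Z)=\max_{P\in\mathcal C}tr\,PZ .$$

Then

$$\|Z\|_{(r)}^2\le r\big(H(Z)^2+H(-Z)^2\big),\qquad H(Z)\le2r^{-1/2}\|Z\|_{(r)} . \tag{2}$$

For the first inequality, take $P$ proportional to the positive part of $\pm Z$ restricted to its top $r$ eigenvectors, normalized by $tr\,P^2=1/r$. For the second, use $tr\,PZ\le\sum_js_j(P)s_j(Z)\le r^{-1/2}\|Z\|_{(r)}+s_r(Z)$.

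Put $N_l=2^{2^l}$ and $\varepsilon_l=1/(rN_{l+2})$ for $l\ge0$. Note that $\sum_{l\ge 0}1/N_{l+1}<1/3$. Each range $m<j\le2m$ contributes at least $1/2$ to $\sum1/j$. Splitting $(r,2r]$ and the intervals $(rN_{l-1},rN_l]$ into such ranges gives, for nonincreasing $v\ge 0$,

$$\sum_{l\ge0}2^lv_{rN_l}\le4W_r(v)/r . \tag{3}$$

Fix an integer $L\ge0$ and positive numbers $a_*,a_0,\dots,a_L$. Define the blocks $I_l=\{rN_l<j\le rN_{l+1}\}$ for $l<L$, and $I_L=\{j>rN_L\}$. Then $|I_l|\varepsilon_l\le1/N_{l+1}$ for $l<L$. For $P\in\mathcal C$ let

$$K_l(P)=\sum_{j\le rN_l}s_j(P),\qquad m_l(P)=\sum_{j\in I_l}s_j(P).$$

Each $K_l$ is convex with values in $[0,1]$. Define the positive nondecreasing function

$$h(p)=\min\Big\{\frac1{ra_*},\ \min_{0\le l\le L}\frac{p+\varepsilon_l}{a_l}\Big\},\qquad p\ge0,$$

and let $\omega''=1/h$ with $\omega(0)=\omega'(0)=0$. Our potential is

$$G(Z)=\max_{P\in\mathcal C}\{tr\,PZ-\Omega(P)\},\qquad \Omega(P)=tr\,\omega(P)+\sum_{l<L}2^la_l\big(K_l(P)^2+K_{l+1}(P)^2\big).$$

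It is convex and orthogonally invariant. It satisfies $G(0)=0$ and

$$-H(-Y)\le G(Z+Y)-G(Z)\le H(Y). \tag{4}$$

The first term of $\Omega$ is an entropy with a separate temperature on each scale. The second term penalizes moving mass between scales, and is what allows us to assume only second moments.

Let $P,Q\in\mathcal C$ have eigenvalues $p_i,q_j$, in decreasing order, and orthonormal eigenvectors $\phi_i,\chi_j$. Put

$$B(P,Q)=\frac12\sum_{i,j}\frac{(p_i-q_j)^2}{h(p_i)+h(q_j)}\langle\phi_i,\chi_j\rangle^2 .$$

**Lemma 2.**

(a) $H\le G+A_0$, where $A_0=a_*/2+5\sum_{l\le L}2^la_l$.

(b) If $f$ is Lipschitz and $T$ is symmetric, then
$$|tr\,(f(P)-f(Q))T|\le Lip(f)\sqrt{2B(P,Q)\;tr\,(h(P)+h(Q))T^2}.$$

(c) Let $Q$ attain the maximum defining $G(Z)$, and put $\mathcal R=G(Z+Y)-G(Z)-tr\,QY$. Then
$$0\le\mathcal R\le\sup_{P\in\mathcal C}\Big\{tr\,(P-Q)Y-B(P,Q)-\sum_{l<L}2^{l-1}a_l\big(m_l(P)-m_l(Q)\big)^2\Big\}.$$

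*Proof.* (a) Since $\omega''(p)\le ra_*+\sum_la_l/(p+\varepsilon_l)$, we have
$$\omega(p)\le ra_*p^2/2+\sum_la_l\,p\log(1+p/\varepsilon_l).$$
Apply Jensen's inequality with weights $p_j$, placing any missing mass at zero:
$$\sum_jp_j\log(1+p_j/\varepsilon_l)\le\log(1+tr\,P^2/\varepsilon_l)\le\log(1+N_{l+2})\le3\cdot2^l .$$
The terms involving $K_l$ add at most $2\sum_l2^la_l$. Thus $\Omega\le A_0$ on $\mathcal C$.

(b) The trace equals $\sum_{i,j}(f(p_i)-f(q_j))\langle\phi_i,\chi_j\rangle\langle\phi_i,T\chi_j\rangle$. Apply the Cauchy–Schwarz inequality with weights $h(p_i)+h(q_j)$.

(c) Testing $G(Z+Y)$ with $Q$ gives $\mathcal R\ge0$. For $P\in\mathcal C$, compare $Q$ with $Q+t(P-Q)$ in the definition of $G(Z)$, use the convexity of $K_l$, and let $t\downarrow0$. With $\Delta K_l=K_l(P)-K_l(Q)$, this gives
$$tr\,(P-Q)Z\le tr\,\omega'(Q)(P-Q)+\sum_{l<L}2^{l+1}a_l\big(K_l(Q)\Delta K_l+K_{l+1}(Q)\Delta K_{l+1}\big).$$
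Since $\omega''\ge1/(h(p)+h(q))$ between $p$ and $q$,
$$tr\big[\omega(P)-\omega(Q)-\omega'(Q)(P-Q)\big]=\sum_{i,j}\big[\omega(p_i)-\omega(q_j)-\omega'(q_j)(p_i-q_j)\big]\langle\phi_i,\chi_j\rangle^2\ge B(P,Q).$$
Combining the last two displays,
$$tr\,PZ-\Omega(P)\le G(Z)-B(P,Q)-\sum_{l<L}2^la_l\big((\Delta K_l)^2+(\Delta K_{l+1})^2\big).$$
For $l<L$ we have $m_l=K_{l+1}-K_l$, so $(\Delta K_l)^2+(\Delta K_{l+1})^2\ge\frac12(m_l(P)-m_l(Q))^2$. Add $tr\,PY$ and maximize over $P$. ∎

Both upper bounds use the potential in the same way. Suppose that $E\mathcal R\le\beta$ for every fixed $Z$. Since $EY=0$, the variables $G(Z_{i-1}+Y_i)-G(Z_{i-1})$ then have conditional means at most $\beta$. Let $U_i$ be the martingale obtained by centering and summing them. Lemmas 1 and 2(a) give

$$H(Z_i)\le A_0+i\beta+U_i . \tag{5}$$

Our hypotheses will be unchanged under $Y\mapsto-Y$, so the same estimates will apply to $H(-Z_i)$.

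### 2.3 The Spectral Variance Bound

**Theorem 1.** Let the samples be i.i.d. in $P_n$ with finite variance and Karcher expectation $\mu$, and let $v_j=E\,\delta_j(X,\mu)^2$. For all $k\ge1$ and $1\le r\le n$,
$$E\max_{i\le k}\Big(\frac ik\Big)^2dist_r(M_i,\mu)^2\le\frac{1500\,W_r(v)}k .$$
In particular, (1) holds.

*Proof.* We use only that $v$ is nonincreasing and that $Es_j(Y)^2\le v_j$. By adding $\epsilon2^{-j}$ to $v_j$ and letting $\epsilon\downarrow0$ at the end, we may assume $v_j>0$ for all $j\ge1$. Choose $L$ with $rN_L\ge n$, so that $I_L$ plays no role. Put
$$w=\frac{W_r(v)}r,\qquad\gamma=2\sqrt{w/k},\qquad a_*=\frac1{r\gamma}\sum_{j\le2r}v_j,\qquad a_l=\frac{v_{rN_l}}\gamma .$$
Then $a_*\le2w/\gamma$, and (3) gives $A_0\le21w/\gamma$. We claim that $E\mathcal R\le6\gamma$ for every fixed $Z$.

Write $s_j=s_j(Y)$ and $\eta_l=2^{l/3}a_l$, and define
$$\tau=\max_{l\le L}(s_{rN_l}-\eta_l)_+\le\sum_{l\le L}\frac{s_{rN_l}^2}{4\eta_l}.$$
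Let $Y'$ be obtained from $Y$ by replacing each eigenvalue $y$ by $sign(y)(|y|-\tau)_+$. Then $tr\,(P-Q)(Y-Y')\le2\tau$, and
$$y_l:=s_{rN_l}(Y')\le\min(s_{rN_l},\eta_l).$$

Fix $P\in\mathcal C$ and put $\Delta_l=m_l(P)-m_l(Q)$. We apply Lemma 2(b) with $f(p)=p$, the inequality $\sqrt{2BS}-B\le S/2$, and von Neumann's trace inequality:
$$
\begin{aligned}
tr\,(P-Q)Y'-B(P,Q)&\le\frac12\sum_j\big(h(p_j)+h(q_j)\big)s_j(Y')^2\\
&\le\frac1{ra_*}\sum_{j\le2r}s_j^2+\sum_{l<L}\frac{y_l^2}{a_l}\Big(m_l(Q)+\frac1{N_{l+1}}+\frac{\Delta_l}2\Big).
\end{aligned}
$$
The remaining dependence on $P$ is absorbed by the last penalty in Lemma 2(c), because
$$\frac{y_l^2\Delta_l}{2a_l}-2^{l-1}a_l\Delta_l^2\le\frac{y_l^4}{8\cdot2^la_l^3}\le\frac{2^{-l/3}}8\,\frac{y_l^2}{a_l}.$$
Therefore
$$\mathcal R\le2\tau+\frac1{ra_*}\sum_{j\le2r}s_j^2+\sum_{l<L}\frac{s_{rN_l}^2}{a_l}\Big(m_l(Q)+\frac1{N_{l+1}}+\frac{2^{-l/3}}8\Big).$$
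Here $Q$ does not depend on $Y$. Since $\sum_lm_l(Q)\le1$ and $\sum_l2^{-l/3}<5$,
$$E\mathcal R\le\gamma\Big(\frac52+1+1+\frac13+\frac58\Big)<6\gamma ,$$
which proves the claim.

By (2) and (4), each increment of $U$ has variance at most $4w$. Doob's $L^2$ inequality and (5) give
$$\Big(E\max_{i\le k}H(Z_i)^2\Big)^{1/2}\le\frac{21w}\gamma+6k\gamma+4\sqrt{kw}\le27\sqrt{kw}.$$
The same holds for $-Z_i$. By (2), $E\max_{i\le k}\|Z_i\|_{(r)}^2\le1458\,kW_r(v)$. Divide by $k^2$. ∎

### 2.4 A Tail Bound in Terms of the Matrix Variance

When the eigenvectors of the samples vary, the eigenvalues of $EY^2$ can give a much smaller value of $W_r$ than the $v_j$ do. For bounded samples they may be used instead, at the cost of a term of order $1/k$.

**Theorem 2.** Let the samples be i.i.d. with $\delta_1(X,\mu)\le D$ almost surely. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $V=EY^2\ne0$. There is a universal constant $C$ such that, for all $k\ge 1$, $1\le r\le n$ and $x>0$, with probability at least $1-2e^{-x}$,
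$$dist_r(M_k,\mu)\le C\sqrt{\frac{W_r(\lambda)+x\sum_{j\le r}\lambda_j}k}+\frac{C\sqrt r\,D}k\Big(x+\log\frac{2\,tr\,V}{W_r(\lambda)}\Big).$$

*Proof.* Put $w=W_r(\lambda)/r$, $\gamma=\sqrt{w/k}$ and $d=tr\,V/W_r(\lambda)\ge1$. Let $L\ge 0$ be minimal with $N_L\ge d^2$. Then $2^L\le4\log_2(2d)$ and $2^L/N_L\le N_L^{-1/2}\le1/d$. Choose
$$a_*=\frac1{r\gamma}\sum_{j\le2r}\lambda_j,\qquad a_l=\frac{\lambda_{rN_l}}\gamma+2D\quad(l<L),\qquad a_L=\frac{tr\,V}{rN_L\gamma}+2D .$$
By (3), $A_0\le26w/\gamma+20\cdot2^LD$. Moreover, $Lip(h)\le1/(2D)$.

Fix $Z$ and $P$, and write $B=B(P,Q)$ and $S=tr\,(h(P)+h(Q))Y^2$. Apply Lemma 2(b) with $f=h$ and $T=Y^2$. Since $Y^4\preceq D^2Y^2$,
$$S\le2\,tr\,h(Q)Y^2+\tfrac12\sqrt{2BS}\le2\,tr\,h(Q)Y^2+S/2+B/4 .$$
Thus $S\le4\,tr\,h(Q)Y^2+B/2$. A second application of Lemma 2(b) gives
$$tr\,(P-Q)Y\le\sqrt{2BS}\le S+B/2\le4\,tr\,h(Q)Y^2+B .$$
Hence $\mathcal R\le4\,tr\,h(Q)Y^2$ by Lemma 2(c). We sum over the blocks, using $\lambda_j\le tr\,V/(rN_L)$ on $I_L$ and $\varepsilon_L\,tr\,V/a_L\le\gamma/N_{L+1}$:
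$$E\mathcal R\le4\sum_jh(q_j)\lambda_j\le4\gamma\Big(1+\sum_{l\le L}\Big(m_l(Q)+\frac1{N_{l+1}}\Big)\Big)\le12\gamma .$$

Next we bound the variance. Let $\bar\lambda=r^{-1}\sum_{j\le r}\lambda_j$, let $\Pi$ project onto the top $r$ eigenvectors of $Q$, and put $Q'=Q(I-\Pi)\preceq I/r$. By Cauchy–Schwarz,
$$E(tr\,Q\Pi Y)^2\le tr\,Q^2\cdot tr\,\Pi V\le\bar\lambda,\qquad E(tr\,Q'Y)^2\le tr\,Q'\cdot tr\,Q'V\le\bar\lambda .$$
So $E(tr\,QY)^2\le4\bar\lambda$. Since $0\le\mathcal R\le2D$, the increments of $U$ have conditional variance at most $8\bar\lambda+48D\gamma$. By (4) they are bounded by $2D$.

Freedman's inequality [19] states that a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $\sigma^2$, exceeds $\sqrt{2\sigma^2x}+2bx/3$ with probability at most $e^{-x}$. Use it in (5), together with $\sqrt{kD\gamma x}\le k\gamma+Dx$. With probability at least $1-e^{-x}$,
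$$H(Z_k)\le C\Big(\sqrt{kw}+\sqrt{k\bar\lambda x}+Dx+D\log(2d)\Big).$$
The same holds for $-Z_k$, and (2) completes the proof. ∎

Note that $W_1(\lambda)\le\lambda_1(2+\log(tr\,V/\lambda_1))$. For $r=1$, the recursive estimator therefore satisfies, up to constants, the intrinsic-dimension Bernstein inequality known for linear averages [10]. Theorem 2 is stronger when $W_1(\lambda)$ is of smaller order than this estimate.

## 3 Examples

### 3.1 Worst-Case Performance of the Recursive Estimator

We now show that the sum $\sum_jv_j/j$ is not an artifact of the proof. We mix rare, large diagonal samples with non-commuting ones. The latter act on the diagonal as one-way valves, so that the largest fluctuation in one set of coordinates is passed on to the next set.

Split the coordinates $\{1,\dots,d\}$ into *levels* $1,\dots,L$, and split level $l$ into *groups* of equal size $b_l$. Let $d_l$ be the number of coordinates in levels $1,\dots,l$, so that $d_0=0$ and $d_L=d$. Assume

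$$\sum_{l=1}^Ld_{l-1}/b_l\le1 . \tag{6}$$

Let $\xi\in\mathbb R^d$ be a centered random vector that takes finitely many values and is constant on each group. Let $\hat\xi$ be a centered Gaussian vector with the same covariance. Given $\Delta_1,\dots,\Delta_L>0$ with sum 1, put
$$\Gamma=\sum_l\sqrt{\Delta_l}\;E\max_{u\in\text{level }l}\hat\xi_u .$$

Call a law $\nu$ on $P_d$ *admissible* if it is finitely supported, has $E_\nu Log\,X=0$, and is invariant under conjugation by diagonal sign matrices. For $\theta,\rho>0$ define

$$\nu_k=e^{-\theta/k}\nu+(1-e^{-\theta/k})\,\mathrm{Law}\big(Exp(k\rho\,\theta^{-1/2}diag\,\xi)\big). \tag{7}$$

This law has Karcher expectation $I$.

**Lemma 3.** If $\Gamma>0$, there exist $\theta,\rho>0$ and an admissible $\nu$ such that, for all large $k$, i.i.d. samples from $\nu_k$ give $E\,\delta_1(M_k,I)>\rho\Gamma/3$.

*Proof.* **Step 1: a process in $\mathbb R^d$.** Take a Poisson process of rate $\theta$ on $(0,1)$, with i.i.d. marks $\zeta$ distributed as $\theta^{-1/2}\xi$. Let $g:\mathbb R^d\to\mathbb R$ be convex with $g\ge g(0)=0$. Define $x^g(t)$ as follows. It vanishes before the first point, and it jumps by $\zeta/t$ at a point $t$ with mark $\zeta$. Between points it solves $tx'\in-\partial g(x)$, which is the gradient flow of $g$ in the time $\log t$.

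The flow exists and is unique, and $g$ is nonincreasing along it [20]. Also $t\frac{d}{dt}|x|^2\le-2g(x)$. Hence $|x|$ is nonincreasing between points, and if $(s,t]$ contains no point, then

$$g(x(t))\le\frac{|x(s)|^2}{2\log(t/s)}. \tag{8}$$

For two such functions, the subgradient inequality gives $t\frac d{dt}|x^g-x^{\tilde g}|^2\le4\sup|g-\tilde g|$ between points. The supremum is over the ball of radius $\sum|\zeta|/t$, summed over the points, which contains both paths. Thus, for each realization, $x^g(1)$ is continuous under locally uniform convergence of $g$.

**Step 2: accumulation across levels.** Let $\mathcal E$ consist of the pairs $(u,u')$ with $u$ in some level $l-1$ and $u'$ in level $l$. Put
$$\Psi(x)=\sum_{(u,u')\in\mathcal E}(x_{u'}-x_u)_+,\qquad g_\kappa(x)=\tfrac12|x|^2+\kappa\Psi(x),\qquad z(t)=t\,x^{g_\kappa}(t).$$
Let $S(t)$ be the sum of the marks up to time $t$. Then $z-S$ is absolutely continuous, and for almost every $t$,

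$$(z-S)'=\kappa\sum_{\mathcal E}c_{uu'}(e_u-e_{u'})\in-\kappa\,\partial\Psi(z),\qquad 0\le c_{uu'}\le1 . \tag{9}$$

In particular $|z|$ is nonincreasing between points, so $|z(t)|\le\sum|\zeta|$. By (8) and dominated convergence, $E\Psi(z(t))\to0$ as $\kappa\to\infty$ for each fixed $t$.

Let $F_l(t)$ be the sum of $z_u(t)-S_u(t)$ over levels $1,\dots,l-1$. By (9), $F_l'$ is $\kappa$ times the sum of the $c_{uu'}$ between levels $l-1$ and $l$. So $F_l$ is nondecreasing, and the sum of $z_u-S_u$ over any group in level $l$ has derivative at least $-F_l'$. Since $S$ is centered, $EF_l(1)\le d_{l-1}E|z(1)|_\infty$.

Choose $0=t_{L+1}<t_L<\dots<t_1=1$ with $t_l-t_{l+1}=\Delta_l$. In level $l$, select a group on which the increment $S_u(t_l)-S_u(t_{l+1})$ is largest. Call this increment $\Gamma_l$, and let $\bar z_l$ be the average of $z$ over that group. Then
$$\bar z_l(t_l)\ge\bar z_l(t_{l+1})+\Gamma_l-F_l(1)/b_l .$$
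Moreover $\bar z_L(0)=0$, and for $l<L$,
$$\bar z_l(t_{l+1})\ge\bar z_{l+1}(t_{l+1})-\Psi(z(t_{l+1})).$$
Chain these inequalities, take expectations and use (6):
$$2E|z(1)|_\infty\ge\sum_lE\Gamma_l-\sum_{l=2}^LE\Psi(z(t_l)).$$
As $\theta\to\infty$, the central limit theorem gives $\sum_lE\Gamma_l\to\Gamma$. Uniform integrability holds because the covariance of $S$ does not depend on $\theta$. We may therefore fix $\theta$, and then $\kappa$, so that

$$E|x^{g_\kappa}(1)|_\infty>\Gamma/3 . \tag{10}$$

**Step 3: realizing $g_\kappa$ in $P_d$.** For admissible $\nu$ put $f_\nu(A)=\frac12E_\nu\,dist(A,X)^2$ and
$$g_{\nu,\rho}(x)=\rho^{-2}\big(f_\nu(Exp(\rho\,diag\,x))-f_\nu(I)\big).$$
This function is convex and has minimum value zero at the origin. We show that such functions approximate $g_\kappa$ locally uniformly.

Let $\rho\ge2$ and $\epsilon=1/\rho$, and let $T$ be large. For each $(u,u')\in\mathcal E$ put $c_\pm=\sqrt{1-\epsilon}\,e_u\pm\sqrt\epsilon\,e_{u'}$, and assign

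- mass $\kappa\rho/(2T)$ to each of the matrices $Exp(-Tc_\pm c_\pm^t)$;
- mass $\kappa\rho/T$ to the matrix $Exp\big(T((1-\epsilon)e_ue_u^t+\epsilon\,e_{u'}e_{u'}^t)\big)$.

Put the remaining mass at $I$. The resulting law $\nu$ is admissible.

Let $A=Exp(diag\,y)$ and $X=Exp(-Tcc^t)$, where $c=c_\pm$. Then
$$A^{1/2}X^{-1}A^{1/2}=A+(e^T-1)A^{1/2}cc^tA^{1/2}.$$
The largest eigenvalue of this matrix is $e^Tc^tAc+O(1)$. By interlacing, the others lie between the extreme eigenvalues of $A$. Thus $dist(A,X)^2=T^2+2T\log(c^tAc)+O(1)$, locally uniformly in $y$. Distances to the diagonal atoms are Euclidean distances between logarithms. Consequently, as $T\to\infty$, $g_{\nu,\rho}(x)$ converges locally uniformly to
$$\tfrac12|x|^2+\kappa\sum_{\mathcal E}\Big[\frac1\rho\log\big(1-\epsilon+\epsilon e^{\rho(x_{u'}-x_u)}\big)-\epsilon(x_{u'}-x_u)\Big].$$
The logarithmic term is within $\rho^{-1}\log\rho$ of $(x_{u'}-x_u)_+$. Letting $\rho\to\infty$ proves the approximation. By Step 1, (10) and Fatou's lemma, we can fix $\nu$ and $\rho$ such that $g=g_{\nu,\rho}$ satisfies $E|x^g(1)|_\infty>\Gamma/3$.

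**Step 4: the limit $k\to\infty$.** Generate the samples from the Poisson process. If $((i-1)/k,i/k]$ contains a point, put $X_i=Exp(k\rho\,diag\,\zeta)$, using the first mark in that interval. Otherwise draw $X_i$ independently from $\nu$. The $X_i$ are i.i.d. with law $\nu_k$. We claim that
$$M_k\to Exp(\rho\,diag\,x^g(1))\quad\text{in probability}.$$
Fatou's lemma will then finish the proof.

Condition on the points and marks. For large $k$ the points occupy distinct intervals. The estimate just before the first point, or at time $k$ if there is none, tends to $I$ by Theorem 1. We treat the finitely many jumps and intervening runs in turn, using the contraction property $dist(A\#_tX,A'\#_tX)\le dist(A,A')$ [2].

At a point $t$, let $i=\lceil kt\rceil$ and suppose that $M_{i-1}\to A$ with $A$ diagonal. Then $M_i$ has the same limit as $A\#_{1/i}X_i$, namely $A\,Exp(\rho\,diag\,\zeta/t)$. This is the jump of $x^g$.

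On a run of $\nu$-samples between times $s>0$ and $t$, contraction lets us start exactly from the limiting value. The iterates stay in a fixed compact geodesic ball about $I$ containing this value and the support of $\nu$. On this ball, Taylor expansion gives
$$M_i=M_{i-1}+\frac1i\big(-grad\,f_\nu(M_{i-1})+\Xi_i\big)+O(i^{-2}),$$
where the $\Xi_i$ are bounded martingale differences and the Riemannian gradient is Lipschitz. Since $i\ge sk$, Doob's inequality shows that the partial sums of $\Xi_i/i$ tend to zero uniformly in probability. The remainders sum to $O(1/k)$, and the step sizes sum to $\log(t/s)+o(1)$. By the discrete Gronwall inequality, the run converges to the gradient flow of $f_\nu$ over time $\log(t/s)$.

Finally, sign invariance makes $grad\,f_\nu$ diagonal at diagonal matrices. In the coordinates $Exp(\rho\,diag\,x)$, this flow is therefore the gradient flow of $g$. The claim follows. ∎

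**Theorem 3.** There is a universal $c>0$ with the following property. Let $1\le r\le n$ and $v_1\ge\dots\ge v_n\ge0$. For every sufficiently large $k$ there are $R>0$ and a finitely supported law on $P_n$, with Karcher expectation $I$, such that
$$E\,\delta_j(X,I)^2\le R^2v_j\quad\text{for all }j,\qquad E\,dist_r(M_k,I)^2\ge\frac{c\,W_r(R^2v)}k .$$

*Proof.* The value of $c$ may change from line to line. The two-point law $X=Exp(\pm\,diag(\sqrt{v_j}))$ with equal probabilities gives, with $R=1$,

$$E\,dist_r(M_k,I)^2=\frac1k\sum_{j\le r}v_j . \tag{11}$$

Next suppose $v_{16}>0$. We construct a law satisfying the moment constraints and

$$E\,\delta_1(M_k,I)^2\ge\frac{cR^2}k\sum_{j>16}\frac{v_j}j . \tag{12}$$

Put $n_l=2^{4^l}$, and let $L\ge1$ be maximal with $v_{n_L}>0$. Let level $l$ consist of $n_{l-1}$ groups of size $b_l=n_{l-1}^2$. By induction $d_l\le n_l$, so (6) holds and $d\le n$. On each group in level $l$, let $\xi=\pm\sqrt{v_{n_l}}$, with independent fair signs for different groups. Then $s_j(diag\,\xi)^2\le v_j$.

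The expected maximum of $N\ge2$ independent standard Gaussians is at least $c\sqrt{\log N}$. Choosing $\Delta_l$ proportional to $4^lv_{n_l}$, and noting that $\log(n_{l+1}/n_l)=3\cdot4^l\log2$, we obtain
$$\Gamma^2\ge c\sum_{l=1}^L4^lv_{n_l}\ge c'\sum_{j>16}\frac{v_j}j .$$
Take the law (7) supplied by Lemma 3, padded with an identity block, and put $R^2=2k\rho^2$. For $j\le d$ we have $v_j>0$, so for large $k$,
$$E\,\delta_j(X,I)^2\le k\rho^2v_j+O(1)\le R^2v_j .$$
For $j>d$ the left side vanishes. Lemma 3 gives $E\,\delta_1(M_k,I)^2\ge R^2\Gamma^2/(18k)$, which proves (12).

For general $r$, if $v_{16r}>0$, apply (12) to the profile $(v_{rm})_{m\le n/r}$. Replace $X$ by $X\otimes I_r$ and pad with an identity block. Each log-eigenvalue is repeated $r$ times. The moment constraints hold because $v_{r\lceil j/r\rceil}\le v_j$, and

$$E\,dist_r(M_k,I)^2\ge\frac{cR^2}k\sum_{m>16}\frac{r\,v_{rm}}m\ge\frac{cR^2}k\sum_{j\ge17r}\frac{r\,v_j}j . \tag{13}$$

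If $v_{16r}=0$, the last sum vanishes and this construction is not needed. Since
$$W_r(v)\le17\sum_{j\le r}v_j+\sum_{j\ge17r}\frac{rv_j}j,$$
one of (11) and (13) proves the theorem. ∎

Let $\bar Y_k=k^{-1}\sum_{i\le k}Y_i$ be the average in the tangent space at the true expectation. The bound of [1,2] can be written as $E\,dist(M_k,\mu)^2\le E\|\bar Y_k\|_{(n)}^2$. The analogous comparison in the Thompson metric fails by a factor of order at least $\log n/\log\log n$.

**Theorem 4.** Let $L\ge1$ be an integer and $n\ge(4L)^L$. For every sufficiently large $k$ there is a finitely supported law on $P_n$, with Karcher expectation $I$, such that
$$E\,\delta_1(M_k,I)^2>\frac L{15}\,E\,s_1(\bar Y_k)^2 .$$

*Proof.* Let level $l$ have two groups of size $b_l=(4L)^{l-1}$. Then $d_{l-1}\le b_l/L$ and $d\le n$. Let $\xi$ be a single fair sign times the vector that equals $+1$ on the first group of every level and $-1$ on the second. With $\Delta_l=1/L$ we have $\Gamma^2=2L/\pi$. Lemma 3, with padding, gives $E\,\delta_1(M_k,I)^2>2L\rho^2/(9\pi)$.

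The contribution to $\bar Y_k$ of the second component of (7) has mean squared operator norm $\rho^2k(1-e^{-\theta/k})/\theta\le\rho^2$. The contribution of $\nu$ is an average of bounded, independent, centered matrices, so it tends to zero in $L^2$. Thus $\limsup_kE\,s_1(\bar Y_k)^2\le\rho^2$. It remains to note that $2/(9\pi)>1/15$. ∎

### 3.2 Application to Positive Operators

Because Theorem 1 does not involve $n$, it gives a rate for the law of large numbers of [7] for a class of distributions whose Riemannian variance may be infinite.

**Corollary 1.** Let $\mu$ be an invertible positive operator on a separable real Hilbert space. Let $Y$ be a random compact self-adjoint operator with $\sum_jEs_j(Y)^2/j<\infty$ and $EY=0$. For i.i.d. samples distributed as $\mu^{1/2}Exp(Y)\mu^{1/2}$,
$$E\,\delta_1(M_k,\mu)^2\le\frac{1500}k\sum_{j\ge1}\frac{Es_j(Y)^2}j .$$

*Proof.* Take $\mu=I$, and let $\Pi_n$ be finite rank projections increasing to the identity. The operators $\Pi_nY_i\Pi_n$ are centered, and their singular values are at most those of $Y_i$. By compactness they converge to $Y_i$ in norm. The estimate $M_k$ is a norm-continuous function of $Y_1,\dots,Y_k$. Apply Theorem 1 to the compressed samples and use Fatou's lemma. ∎

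For example, $Es_j(Y)^2=O(\log^{-1-\epsilon}(j+1))$ for some $\epsilon>0$ suffices for a Thompson error of order $k^{-1/2}$.

## 4 Conclusion

For i.i.d. SPD matrices with finite variance, we bounded every leading partial sum of the squared spectral error of the recursive estimator by a universal multiple of $W_r(v)/k$. For bounded samples we also obtained a tail bound in terms of the matrix variance. The functional $W_r$ is optimal up to a universal constant when the worst case is taken over sample sizes and overall scales. The distributions used to show this depend on $k$ and are widely dispersed, so smaller bounds may hold for a fixed distribution as $k\to\infty$. We have not optimized the numerical constants.
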